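# Pre-Emphasis Is Optimal for Time Adaptive Sketches with Deletions and Second-Moment Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Time adaptive sketches estimate recent counts more accurately than old ones. Ada-sketches achieve this by pre-emphasis: updates are reweighted before hashing, and the weights are undone at query time. We show that pre-emphasis, with linear filters in place of weights, is optimal among all streaming algorithms. Our setting allows late updates and deletions, measures error against the second moment over items, and takes the number of items and the range of counts to be large.

Fix any family of linear queries on an item's history and any norm on histories, and let $\gamma$ be the associated approximate factorization norm. With signed counts and mean squared error, every algorithm with noise level $\epsilon$ needs $\gamma^2/\epsilon^2-o(1)$ words. A filter followed by one Count-Sketch uses $\lfloor\gamma^2/\epsilon^2\rfloor+1$ counters. It meets the same guarantee when its width is at least the number of time steps, and otherwise adds only an error term in the queried item's own mass. For weighted $\ell_1$ norms, the lower bound extends to non-negative counts and constant success probability, up to constant factors in space and accuracy.

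We evaluate the optimum for time-range queries under every monotone pre-emphasis. It is of order $\epsilon^{-2}\log^2W$, where $W$ is the longest doubling time, and we find the leading constant. For weights that decay polynomially with age, we characterize the space of every stationary workload, up to constant factors in space and accuracy.

## 1. INTRODUCTION AND MOTIVATION

Applications such as click prediction ask how often an item occurred at a given time, or during a given period. The table of counts by item and time is too large to store, and its recent entries matter most. A summary should therefore spend its accuracy unevenly.

Hokusai [16] does so by keeping many sketches and shrinking them as they age. Shrivastava, König and Bilenko [17] proposed a simpler route, modeled on Dolby noise reduction. Their Ada-sketch multiplies the updates for time $t$ by an increasing weight $f(t)$, uses one ordinary sketch, and divides the estimates by $f(t)$. They suggested that designing a sketch for an application reduces to choosing the right pre-emphasis and de-emphasis.

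This suggestion raises a basic question. An algorithm may resize its tables, sample, or encode its state in any nonlinear way. *Does restricting attention to pre-emphasis lose anything?* We show that, under deletions and second-moment error, it does not.

**Our Contributions:** Accuracy has two parameters. The error may be $\beta$ times the queried item's own mass, combined with $\epsilon$ times the $\ell_2$ norm of the other masses. All bounds are for sufficiently many items and sufficiently large counts. The lower bounds apply to algorithms that accept late updates and deletions.

1. **The exact space of every workload (Theorems 1 and 2).** For signed counts and mean squared error, every algorithm needs $\gamma_\beta^2/\epsilon^2-o(1)$ words, where $\gamma_\beta$ is a factorization norm. A filtered Ada-sketch matches this to within one word whenever its width is at least the number $T$ of time steps. At smaller widths it matches with $\beta^2$ replaced by $\beta^2+2\epsilon^2$.

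2. **Non-negative counts (Theorem 3).** For weighted $\ell_1$ norms, $\Omega(\gamma_{4\beta}^2/\epsilon^2)$ words are needed even if counts never become negative and answers need only be correct with probability $2/3$.

3. **Range queries (Theorem 4).** Let $W$ be the longest stretch on which a monotone $f$ at most doubles. In the setting of item 1, for fixed $\beta\in(0,1/2)$, large $W$ and small $\epsilon$, the optimum is $(2/\pi^2+o(1))(1-2\beta)^2\epsilon^{-2}\ln^2W$ words.

4. **Backward decay (Theorem 5).** When weights decay polynomially with age, the space is a sum of squared factorization norms over dyadic ages, up to constant factors in space and accuracy. Hokusai's division by age, with pre-emphasis inside each part, attains it.

The sketch itself is a simple combination of known ideas. The main contribution is the lower bound, which extracts a pre-emphasis filter from an arbitrary algorithm.

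## 2. REVIEW

### 2.1 Notation

There are $N$ items and $T$ times. An update $(i,t,\Delta)$ adds an integer $\Delta$, of either sign, to the count $c_i^t$. Updates arrive in any order, and counts always stay in $[-M,M]$. The vector $c_i\in\mathbb R^T$ is the *history* of item $i$. We write $|v|$ for the Euclidean norm and $e_t$ for the coordinate vectors.

An algorithm is any randomized one-pass procedure with $S$ bits of state. It uses $m=S/\log_2M$ *words*. Random bits and the description of the workload are not charged.

A *workload* is a finite set $Q\subset\mathbb R^T$ together with a norm $\|\cdot\|$ on $\mathbb R^T$, whose dual norm is $\|\cdot\|_*$. Query $(i,q)$ asks for $\langle q,c_i\rangle$. Its tolerance is

$$\Psi_i(c)=\Big(\beta^2\|c_i\|^2+\epsilon^2\sum_{j\ne i}\|c_j\|^2\Big)^{1/2}.$$

An algorithm is **$(\beta,\epsilon)$-accurate** if, for every fixed stream and query, its mean squared error is at most $\Psi_i(c)^2$. It is **weakly $(\beta,\epsilon)$-accurate** if its error is at most $\Psi_i(c)$ with probability at least $2/3$, and this is required only on streams whose counts never become negative. By Markov's inequality, accuracy implies weak accuracy with both parameters multiplied by $\sqrt3$.

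### 2.2 Count-Sketch and Ada-Sketches

Count-Sketch [3] adds each update, with a random sign, to a random counter. Its error scales with the $\ell_2$ norm of the frequencies. This corresponds to $\beta=\epsilon$ above, and persistent sketches [20] study guarantees of this kind for historical queries.

Time adaptivity enters through the weighted $\ell_1$ norm

$$\|v\|_f=\sum_tf(t)|v_t|,\qquad f>0.$$

The query $f(t)e_t$ then estimates $c_i^t$ with error $\Psi_i(c)/f(t)$. This is the Count-Sketch form of the Ada-sketch guarantee, an extension indicated in [17, Section 4.2.4]. Weights attached to timestamps are known as *forward decay* [6]. Weights attached to ages are known as *backward decay* [4].

### 2.3 Existing Methods Based on Factorization

Transforming the data, adding noise and transforming back is the matrix mechanism of differential privacy [12]. Edmonds, Nikolov and Ullman [8] showed that the approximate $\gamma_2$ norm [14] characterizes non-interactive local privacy up to polylogarithmic factors. Their result is the closest analogue of ours.

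The closest streaming work is by Bulánek et al. [2]. They apply Count-Sketch to a factorization of the query matrix and obtain upper bounds for $\ell_1$ error. Their lower bounds concern prefix sums, and the stronger one applies only to factorization methods (see also [13]). For plain heavy hitters, bounds tight up to constant factors are known [11].

### 2.4 Shortcomings of the Existing Theory

**1. No converse.** The analysis in [17] compares choices of $f$ with one another. It does not exclude a better algorithm of another kind.

**2. Ranges.** Range queries use the dyadic decomposition of [5], which costs factors of $\log T$. Their necessity under a general $f$ was not determined.

**3. Ages.** A ratio $f(t)/f(\tau)$ depends only on the age $\tau-t$ just when $f$ is exponential. Other age profiles need a different construction.

## 3. OUR PROPOSAL: ADA-SKETCHES WITH FILTERS

### 3.1 Short Detour: Factorization Norms

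A matrix $B$ with $T$ columns is a *$\beta$-filter* if every $q\in Q$ can be written as

$$q=B^\top a_q+r_q,\qquad |a_q|\le1,\quad\|r_q\|_*\le\beta .$$

Here $B$ is the pre-emphasis, $a_q$ is the de-emphasis, and $r_q$ is a tolerated bias. Put $\|B\|=\max_{\|u\|=1}|Bu|$, and let $\gamma_\beta=\gamma_\beta(Q)$ be the minimum of $\|B\|$ over all $\beta$-filters.

For the $\ell_1$ norm, $\gamma_\beta$ is the approximate $\gamma_2$ norm of the query matrix. For every weighted $\ell_1$ norm, it is computable by a semidefinite program [14].

Let $\mathcal J_\beta$ be the set of positive semidefinite matrices $J$ such that

$$|\langle q,v\rangle|\le\beta\|v\|+\sqrt{v^\top Jv}\qquad\text{for all }q\in Q,\ v\in\mathbb R^T.\tag{1}$$

**LEMMA 1.**

*(a) $B$ is a $\beta$-filter if and only if $B^\top B\in\mathcal J_\beta$. In particular, an optimal filter can be taken to be $T\times T$.*

*(b) There is a finitely supported distribution $\mu$ on $\{u:\|u\|=1\}$ such that $\mathbb E_\mu u^\top Ju\ge\gamma_\beta^2$ for every $J\in\mathcal J_\beta$. For $\|\cdot\|_f$, it can be supported on the vectors $e_t/f(t)$.*

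*(c) $\gamma_\beta$ is nonincreasing and continuous in $\beta\ge0$.*

PROOF. (a) The set $\{B^\top a+r:|a|\le1,\|r\|_*\le\beta\}$ is compact, convex and symmetric. Its support function is $|Bv|+\beta\|v\|$.

(b) Each constraint in (1) is linear in $J$, so $\mathcal J_\beta$ is convex. Let $\mathcal K$ be the compact convex hull of $\{uu^\top:\|u\|=1\}$. By (a) and the minimax theorem,

$$\gamma_\beta^2=\min_{J\in\mathcal J_\beta}\max_{\Sigma\in\mathcal K}\operatorname{tr}(J\Sigma)=\max_{\Sigma\in\mathcal K}\inf_{J\in\mathcal J_\beta}\operatorname{tr}(J\Sigma).$$

A maximizer $\Sigma$ is a finite convex combination of matrices $uu^\top$. For $\|\cdot\|_f$, the convex function $u^\top Ju$ is maximized at some $\pm e_t/f(t)$, so we may define $\mathcal K$ using only these vectors.

(c) Monotonicity is immediate. Choose $\kappa$ with $|v|/\kappa\le\|v\|\le\kappa|v|$. For $x>0$,

$$(|Bv|+\delta\|v\|)^2\le(1+x)|Bv|^2+(1+1/x)\delta^2\kappa^2|v|^2 .$$

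Apply (a) to an optimal $(\beta+\delta)$-filter and optimize over $x$. This gives $\gamma_\beta\le\gamma_{\beta+\delta}+\kappa^2\delta$. □

### 3.2 The Filtered Ada-Sketch

Let $h_0$ be a pairwise independent hash function, uniform on $\mathbb Z_w$, and set

$$h(i,k)=h_0(i,\lfloor k/w\rfloor)+k\pmod w.$$

Let $s(i,k)$ be 4-wise independent signs, independent of $h_0$.

> **Algorithm 1** *Filtered Ada-Sketch*
>
> **Input:** a $\beta$-filter $B$ with rows $k=0,\dots,T-1$, and $w$ counters $y$, initially zero.
>
> **Update** $(i,t,\Delta)$: for every $k$, add $s(i,k)B_{kt}\Delta$ to $y[h(i,k)]$.
>
> **Query** $(i,q)$: return $\sum_k(a_q)_k\,s(i,k)\,y[h(i,k)]$.

#### 3.2.1 Analysis

**THEOREM 1.** *With $w=\lfloor\gamma_\beta^2/\epsilon^2\rfloor+1$ and a suitable filter, Algorithm 1 is $(\sqrt{\beta^2+2\epsilon^2},\epsilon)$-accurate. If $w\ge T$, it is $(\beta,\epsilon)$-accurate. It uses $w+o(1)$ words as $M\to\infty$.*

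PROOF. Since $w\epsilon^2>\gamma_\beta^2$, we can perturb an optimal filter $B_0$ to a rational matrix $B$ with $B^\top B\succeq B_0^\top B_0$ and $\|B\|^2\le w\epsilon^2$. By Lemma 1(a), $B$ is a $\beta$-filter. Each counter then takes $\log_2M+O(\log N)$ bits, with a constant independent of $M$.

Write $a=a_q$ and $z_j=Bc_j$. The answer is $\langle a,z_i\rangle+Z$, where

$$Z=\sum_k\sum_{(j,l)\ne(i,k)}a_kz_{j,l}\,s(i,k)s(j,l)\,\mathbf 1[h(i,k)=h(j,l)].$$

We have $\mathbb EZ=0$, so the bias is $|\langle r_q,c_i\rangle|\le\beta\|c_i\|$.

Sign products for distinct unordered pairs are orthogonal, and each collision has probability at most $1/w$. An item $j\ne i$ therefore contributes at most $|a|^2|z_j|^2/w\le\epsilon^2\|c_j\|^2$ to $\mathbb EZ^2$.

Within item $i$, the pair $\{k,l\}$ has coefficient $a_kz_{i,l}+a_lz_{i,k}$. These pairs contribute at most $2|a|^2|z_i|^2/w\le2\epsilon^2\|c_i\|^2$. If $w\ge T$, they never collide. □

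## 4. OPTIMALITY AMONG ALL STREAMING ALGORITHMS

**THEOREM 2.** *Fix a workload, $\beta\ge0$, $\epsilon>0$ and $\eta>0$. If $N$ is large enough, and $M$ is large enough in terms of $N$, then every $(\beta,\epsilon)$-accurate algorithm uses at least $\gamma_\beta^2/\epsilon^2-\eta$ words.*

**Intuition Behind the Proof:** We insert a uniformly random table and then delete almost the same table, leaving only noise. Between the two phases, the algorithm does not know where the noise lies or how large it is.

As the noise grows from $1$ to $M$, the conditional entropy of the state can rise by only $S$ bits. The rate of this rise is a Fisher information. Thus at some noise level, the state carries at most about $S/\log_2M$ units of Fisher information, shared among all items. One item's share defines a matrix $J$, and accuracy forces a multiple of $J$ to satisfy (1). Its square root is the filter.

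The ingredients have precedents. Side information at the decoder comes from [21], and uniform masking is used for streaming in [10]. The use of many scales follows [7], and Fisher information of short messages is studied in [1]. The entropy derivative is de Bruijn's identity [19].

### 4.1 Masked Streams

Let $x$ be a random real $N\times T$ table. Independently, let $Y$ be uniform on the torus $(\mathbb R/M\mathbb Z)^{N\times T}$, represented by $[0,M)^{N\times T}$. Put $X=(Y+x)\bmod M$.

The stream first inserts $\lfloor X\rfloor$ and then deletes $\lfloor Y\rfloor$, cell by cell in a fixed order. Let $\rho$ be the algorithm's random string and $\Pi$ its state between the two phases. Every answer is a function of $(\rho,Y,\Pi)$.

To keep all probabilities positive, we replace $\Pi$ by a uniformly random $S$-bit string with probability $1/M$. A *failure* occurs if this happens or if an entry of $Y+x$ leaves $[0,M)$. Hence

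$$\Pr[\text{failure}]\le\frac1M\Big(1+\mathbb E\sum_{j,t}|x_j^t|\Big).\tag{2}$$

Without a failure, the final counts are $c=x+e$, where every entry of $e$ has absolute value at most 1. If also $x\ge0$, no count ever becomes negative.

Each item $j$ will receive an independent noise direction $u_j\sim\mu$. Write $U=(u_1,\dots,u_N)$ and

$$p_z(y)=\Pr[\Pi=z\mid\rho,U,Y=y].$$

Let $v^{(j)}$ be the table with row $j$ equal to $v$ and zeros elsewhere. For a table $D$, define

$$\mathcal I(p;D)=\int\sum_z\frac{(\partial_Dp_z)^2}{p_z}\,dy,\qquad \mathcal D(p;D)=\int\sum_z\frac{(p_z(y+D)-p_z(y))^2}{p_z(y+D)+p_z(y)}\,dy,$$

where $dy$ is the uniform probability measure on the torus. We use two standard facts.

**Monotonicity.** Adding independent noise to $x$ does not increase $\mathcal I$ or $\mathcal D$. Indeed, it replaces $p$ by an average of translates. The function $a^2/b$ is jointly convex, and $dy$ is translation invariant.

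**The van Trees inequality [9].** Let $\theta\sim\mathcal N(0,s^2)$. Suppose an observation has a density that is smooth in $\theta$, with Fisher information at most $\phi^2$. Then every estimator $R$ of a multiple $\lambda\theta$ satisfies $\mathbb E(R-\lambda\theta)^2\ge\lambda^2/(s^{-2}+\phi^2)$.

### 4.2 Analysis

PROOF OF THEOREM 2. By Lemma 1(c), we may assume $\beta>0$, and it suffices to prove, for every $\eta\in(0,1/4)$, that

$$\gamma_{(1+\eta)\beta}^2\le(1+\eta)^2\epsilon^2\Big(\frac m{1-2\eta}+\eta\Big).\tag{3}$$

Choose $\kappa\ge2$ that bounds $T,\beta,1/\beta,\epsilon,1/\epsilon$ and every $|q|$, and that satisfies $|v|/\kappa\le\|v\|\le\kappa|v|$. We prove (3) for

$$N\ge(\kappa/\eta)^C,\qquad M\ge N^{C/\eta},\tag{4}$$

where $C$ is a large absolute constant. Take $\mu$ from Lemma 1(b) for the bias $(1+\eta)\beta$.

*Step 1: the information budget.* Set $x_j=\sigma g_ju_j$, with independent standard normal $g_j$. Let $H(\sigma)$ be the entropy of $\Pi$ given $(\rho,U,Y)$, in nats. It lies in $[0,S\ln2]$.

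The functions $p_z$ satisfy the heat equation

$$\partial_\sigma p_z=\sigma\sum_j\partial^2_{u_j^{(j)}}p_z .$$

They are bounded away from zero, and their derivatives in these directions are bounded. We may therefore differentiate $-\int\sum_zp_z\ln p_z$ and integrate by parts on the torus. This gives

$$\sigma H'(\sigma)=\sigma^2\sum_j\mathbb E\,\mathcal I(p;u_j^{(j)}).$$

The integral of the left side against $d\sigma/\sigma$ over $[M^\eta,M^{1-\eta}]$ is at most $S\ln2$. So the left side is at most $m/(1-2\eta)$ for some $\sigma$ in this interval. Fix this $\sigma$ and put $L=\sigma\sqrt N$. Some item $i$ satisfies

$$L^2\,\mathbb E\,\mathcal I(p;u_i^{(i)})\le\frac m{1-2\eta}.\tag{5}$$

*Step 2: the matrix.* Replace the noise in row $i$ by $\sigma\kappa g'$, where $g'\sim\mathcal N(0,I_T)$. Call the resulting law $\tilde p$. It does not depend on $u_i$, and it is smooth in all of row $i$. Define a positive definite matrix $J$ by

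$$v^\top Jv=L^2\,\mathbb E\,\mathcal I(\tilde p;v^{(i)})+\eta|v|^2/\kappa^2 .$$

If $\|u\|=1$, then $uu^\top\preceq\kappa^2I$. The new noise is thus the old noise with $u_i=u$, plus independent noise. Monotonicity and (5) give

$$\mathbb E_\mu u^\top Ju\le\frac m{1-2\eta}+\eta.\tag{6}$$

*Step 3: accuracy makes the matrix feasible.* Fix $q\in Q$ and $v$ with $\|v\|=1$. Put

$$\phi=\sqrt{v^\top Jv},\qquad s^2=\frac{\epsilon}{\beta\phi}\le\frac{\kappa^4}{\sqrt\eta}.$$

Add $L\theta v$ to row $i$, where $\theta\sim\mathcal N(0,s^2)$ is independent of everything else. Given $\theta$, the state has conditional law $\tilde p(Y+L\theta v^{(i)})$. By translation invariance, the observation $(\rho,U,Y,\Pi)$ has Fisher information at most $\phi^2$ about $\theta$.

We use the algorithm to estimate $\tau=\theta\langle q,v\rangle$. Let $A$ be its answer to $(i,q)$, and let $G$ be the event of no failure. On $G$, write $c=x^\circ+x'$, where $x'$ consists of the noise $\sigma\kappa g'$ in row $i$ and the rounding error $e$. Then

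$$\mathbb E\,\Psi_i(x^\circ)^2\le L^2(\beta^2s^2+\epsilon^2).$$

The root mean squares of $\Psi_i(x')$ and $\langle q,x'_i\rangle$ sum to at most $2\kappa^4(\sigma+\sqrt N)$.

The stream and the event $G$ are independent of $\rho$, and $\Psi_i$ is a norm. Accuracy and the triangle inequality therefore give

$$\Big(\mathbb E\,\mathbf 1_G\,(A/L-\tau)^2\Big)^{1/2}\le\sqrt{\beta^2s^2+\epsilon^2}+2\kappa^4\big(N^{-1/2}+M^{-\eta}\big).\tag{7}$$

Let $R$ be $A/L$ clipped to $[-K,K]$, where $K=M^{\eta/4}$. Then

$$|R-\tau|\le\mathbf 1_G|A/L-\tau|+\tau^2/K+\mathbf 1_{G^c}(K+|\tau|).$$

By (2) and $\sigma\le M^{1-\eta}$, we have $\Pr[G^c]\le N^{O(1)}M^{-\eta}$. The fourth moment of $\tau$ is $N^{O(1)}$. By Cauchy–Schwarz, the last two terms have root mean square at most $N^{O(1)}M^{-\eta/4}$.

Under (4), this quantity and the last term of (7) together are at most $\eta\epsilon$. Hence

$$\mathbb E(R-\tau)^2\le(1+\eta)^2(\beta^2s^2+\epsilon^2).$$

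The van Trees inequality now yields

$$\langle q,v\rangle^2\le(1+\eta)^2(s^{-2}+\phi^2)(\beta^2s^2+\epsilon^2)=(1+\eta)^2(\beta+\epsilon\phi)^2,$$

where the equality uses our choice of $s$. This holds for every $q$ and every unit $v$, with the same $J$. Therefore $(1+\eta)^2\epsilon^2J\in\mathcal J_{(1+\eta)\beta}$. Lemma 1(b) and (6) give (3). □

**Remarks on Theorem 2:** Theorems 1 and 2 agree to within one word when $w\ge T$. This holds for every fixed workload with $\gamma_\beta>0$ once $\epsilon$ is small. By (4), for fixed $\eta$ the bound (3) needs only $N$ and $M$ polynomial in $\kappa$.

For the point queries $Q=\{f(t)e_t\}$ and $\beta<1$, we have $\gamma_\beta=1-\beta$. The filter $(1-\beta)\operatorname{diag}(f)$ attains this, and $v=e_t$ in (1) shows that nothing smaller works. So the diagonal pre-emphasis of [17], up to shrinkage, is already the optimal filter for point queries.

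### 4.3 Non-Negative Counts

Bounded noise gives a version for non-negative counts. We allow the norm to depend on the query, as Section 6 requires.

**LEMMA 2.** *Let each $q\in Q$ have its own weighted $\ell_1$ norm $\|\cdot\|_q$, used in $\Psi_i$ when $q$ is asked. Let $d_t$ be a positive multiple of $e_t$, let $\mu$ be a distribution on $\{d_1,\dots,d_T\}$, and put $\nu_q^2=\mathbb E_\mu\|u\|_q^2$. Fix $\eta>0$, and take $N$ and then $M$ large enough. Every weakly $(\beta,\epsilon)$-accurate algorithm with $m$ words yields a matrix $J\succeq0$ such that*

$$\mathbb E_\mu u^\top Ju\le66m+\eta$$

*and, for all $q$ and $v$,*

$$|\langle q,v\rangle|\le4\beta\|v\|_q+12\epsilon\nu_q\sqrt{v^\top Jv}.$$

PROOF. Use the noise $x_j=\sigma\xi_ju_j$, with independent $\xi_j$ uniform on $[0,1]$, and define $H(\sigma)$ as before. Summing over doublings in $[M^{1/4},M^{3/4}]$ gives a $\sigma$ in this interval with $H(2\sigma)-H(\sigma)\le3m$.

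The noise at level $2\sigma$ is the noise at level $\sigma$ plus the vectors $\sigma b_ju_j$, for independent fair bits $b_j$. By translation invariance,

$$H(2\sigma)-H(\sigma)=I(b;\Pi\mid\rho,U,Y).$$

Since the bits are independent, some $i$ has $I(b_i;\Pi\mid\rho,U,Y)\le3m/N$.

Let $p$ be the law with level $\sigma$ in row $i$ and level $2\sigma$ elsewhere. The last mutual information is an average Jensen–Shannon divergence. The inequality $(1+a)\ln(1+a)+(1-a)\ln(1-a)\ge a^2$ therefore gives

$$\mathbb E\,\mathcal D(p;\sigma u_i^{(i)})\le12m/N.$$

Now give row $i$ the noise $\sigma\sum_t(\xi_t'+\xi_t''+\zeta_t)d_t$. All variables are independent, $\xi'_t$ and $\xi''_t$ are uniform on $[0,1]$, and $\zeta_t$ is standard Laplace. Call this law $\tilde p$.

Fix $t$, put $D=\sigma d_t^{(i)}$, and let $r$ be the law with $\xi_t''$ omitted. By monotonicity, $\mathcal D(r;D)$ is at most the value of $\mathcal D(p;D)$ for $u_i=d_t$. The Laplace term ensures $r_z(y+aD)\ge e^{-|a|}r_z(y)$. Since $\tilde p_z(y)=\int_0^1r_z(y+aD)\,da$, we obtain

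$$\partial_D\tilde p_z(y)=r_z(y+D)-r_z(y),\qquad\tilde p_z(y)\ge\frac{r_z(y+D)+r_z(y)}{2e}.$$

Thus $\mathcal I(\tilde p;D)\le2e\,\mathcal D(r;D)$. Put $L=\sigma\sqrt N$ and define

$$v^\top Jv=L^2\,\mathbb E\,\mathcal I(\tilde p;v^{(i)})+\eta|v|^2/\max_t|d_t|^2 .$$

The first claim follows because $24e<66$.

For the second claim, scale $v$ so that $v^\top Jv=1/4$. Such vectors are bounded independently of $N$, $M$ and the algorithm. Let $\bar v$ be the entrywise absolute value of $v$. For $\theta\in[0,1]$, add

$$L(\bar v+\theta v)+\sigma N^{1/4}\sum_td_t$$

to row $i$. Integrating over $\theta$ and applying Cauchy–Schwarz, the observations for $\theta=0$ and $\theta=1$ have total variation distance at most $\frac12\sqrt{v^\top Jv}=1/4$.

With probability $1-o(1)$, there is no failure, every $|\zeta_t|\le N^{1/4}$, and $\sum_{j\ne i}\|u_j\|_q^2\le2N\nu_q^2$. In that case the counts stay non-negative, and $c_i=L(\bar v+\theta v)+o(L)$. So with probability at least $2/3-o(1)$, the answer lies within

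$$L(2\beta\|v\|_q+3\epsilon\nu_q)$$

of $L\langle q,\bar v+\theta v\rangle$.

If the two intervals for $\theta=0,1$ were disjoint, the total variation distance would be at least $1/3-o(1)$. They therefore meet, and $|\langle q,v\rangle|\le4\beta\|v\|_q+6\epsilon\nu_q$. Homogeneity finishes the proof. □

**THEOREM 3.** *For the norm $\|\cdot\|_f$, with $N$ and then $M$ large enough, every weakly $(\beta,\epsilon)$-accurate algorithm uses at least $10^{-4}\gamma_{4\beta}^2/\epsilon^2$ words.*

PROOF. Apply Lemma 2 with $\mu$ from Lemma 1(b) for the bias $4\beta$. Then $\nu_q=1$ and $144\epsilon^2J\in\mathcal J_{4\beta}$. Hence $\gamma_{4\beta}^2\le144\epsilon^2(66m+\eta)$, and we take $\eta$ small. □

A linear sketch depends only on the final counts. Theorem 3 therefore also covers linear sketches with integer counters that were designed only for positive updates arriving in time order.

## 5. RANGE QUERIES

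Let $f$ be positive and nondecreasing. Take the norm $\|\cdot\|_f$ and the queries $f(a)\mathbf 1_{[a,b]}$. The count over $[a,b]$ thus receives the same tolerance as the count at its oldest time. Let $W$ be the length of the longest interval on which $\max f\le2\min f$.

### 5.1 Analysis

**THEOREM 4.** *For fixed $\beta\in(0,1/2)$, as $W\to\infty$, uniformly in $f$ and $T$,*

$$\gamma_\beta=\Big(\frac{\sqrt2}\pi+o(1)\Big)(1-2\beta)\ln W.$$

*Consequently, as $W\to\infty$ and $\epsilon\to0$, with $N$ and then $M$ large enough, the optimal space for $(\beta,\epsilon)$-accuracy is $(2/\pi^2+o(1))(1-2\beta)^2\epsilon^{-2}\ln^2W$ words.*

The Fourier filter and the Hilbert-kernel test vectors below are standard tools for the triangular all-ones matrix; compare [15, 18].

PROOF. Rescale coordinate $t$ by $f(t)$. The norm becomes $\ell_1$, and the queries become $q(t)=\mathbf 1_{[a,b]}(t)f(a)/f(t)$.

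*Upper bound.* First consider plain indicators of intervals $I$ of length $l\le n$. On $[-\pi,\pi]$, put $\psi(\omega)=1/\max(|\omega|,1/n)$. Define the $L^2$ functions

$$b_t=\sqrt{\psi/2\pi}\;e^{-i\omega t},\qquad a_I=\frac{\sum_{t\in I}e^{-i\omega t}}{\sqrt{2\pi\psi}}.$$

Fourier inversion gives $\langle a_I,b_t\rangle=\mathbf 1_I(t)$. Moreover, $|b_t|^2=\pi^{-1}\ln n+O(1)$, and

$$|a_I|^2\le\frac1\pi\int_0^\pi\frac{4\sin^2(l\omega/2)}\omega\,d\omega+O(1)\le\frac2\pi\ln n+O(1).$$

These indicators therefore have $\gamma_0\le(\sqrt2/\pi)\ln n+O(1)$.

Take $n=\min(T,W\lceil\log_2(1/\beta)\rceil)$. Since $f(t+W)>2f(t)$, we have $f(a)/f(t)\le\beta$ whenever $t\ge a+n$. Put $b'=\min(b,a+n-1)$ and

$$q'(t)=e^{-|\ln f(a)-\ln f(t)|}\big((1-2\beta)\mathbf 1_{[a,b']}(t)+\beta\big).$$

Then $|q'(t)-q(t)|\le\beta$ for every $t$.

The kernel $e^{-|x-y|}$ is a Gram matrix of unit vectors. Multiplying by it does not increase $\gamma_0$, as one sees by taking tensor products. Since $\gamma_0$ is a norm on query matrices,

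$$\gamma_\beta\le(1-2\beta)(\sqrt2/\pi)\ln n+O(1).$$

*Lower bound.* Split a longest doubling interval into $\lceil\ln W\rceil$ nearly equal parts. On one of them, $f$ varies by a factor $1+o(1)$. Relabel a subinterval of this part as $\{1,\dots,5k\}$, with $k=\Theta(W/\ln W)$.

Put $\ell=\lfloor k/\ln^2k\rfloor$. For $x\in\mathbb Z+\frac12$, define

$$h(x)=\frac{(1-|x|/\ell)_+}x,\qquad\Lambda=\sum_{x>0}h(x)=(1+o(1))\ln W.$$

The transform $\sum_xh(x)e^{ix\omega}$ is a Fejér mean of the square wave $i\pi\operatorname{sign}\sin(\omega/2)$. Its absolute value is therefore at most $\pi$.

Let $h_a(t)=h(t-a+\frac12)$. Choose $a$ uniformly from $(k,2k]$ and, independently, $b+1$ uniformly from $(3k,4k]$. Put $v=h_a-h_{b+1}$. Then $\|v\|_1=4\Lambda$ and $\langle\mathbf 1_{[a,b]},v\rangle=2\Lambda$. For an optimal filter $B$, Lemma 1(a) gives

$$|Bv|\ge2\Lambda(1-2\beta-o(1)).\tag{8}$$

Every column of $B$ has length at most $\gamma_\beta$. By Plancherel's theorem,

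$$\mathbb E|Bh_a|^2\le\pi^2\gamma_\beta^2(k+2\ell)/k.$$

Since $h$ sums to zero, $\mathbb Eh_a$ has $O(\ell)$ nonzero entries, each of size $O(\Lambda/k)$. Hence $|\mathbb EBh_a|=o(\gamma_\beta)$. The same bounds hold for $h_{b+1}$. Independence gives $\mathbb E|Bv|^2\le(2\pi^2+o(1))\gamma_\beta^2$, and comparison with (8) proves the lower bound.

Finally, apply Theorem 2 with bias $\beta$ and Theorem 1 with bias $\sqrt{\beta^2-2\epsilon^2}$. The estimates above are uniform for biases near $\beta$. □

**Remarks:** For $f(t)=t^\alpha$, we have $W=\Theta(T)$, so the factor $\log^2T$ is necessary. For exponential $f$, the length $W$ is bounded in terms of the growth rate, and the cost does not grow with $T$.

## 6. BACKWARD DECAY

We now let a clock $\tau=1,2,\dots$ run, known to the algorithm for free. Updates may address any time $t\le\tau$.

Let $\mathcal G$ be a finite set of kernels on the ages $0,1,\dots$, all vanishing at ages $T$ and above. At time $\tau$, query $(i,g)$ asks for $\sum_{t\le\tau}g(\tau-t)c_i^t$. Its tolerance uses the norm

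$$\|v\|_\tau=\sum_{t\le\tau}(1+\tau-t)^{-\alpha}|v_t|,\qquad\alpha>0.$$

The relative weight of two fixed times now changes with the clock.

For $\ell=2^n\le T$, define a static workload on $\mathbb R^\ell$, with the $\ell_1$ norm:

$$Q_n=\big\{(\ell^\alpha g(r-t))_{t=1}^\ell:\ g\in\mathcal G,\ 2\ell<r\le4\ell\big\}.$$

For $n=0$, allow all $1\le r\le4$. Put $\Gamma_\beta=\sum_n\gamma_\beta(Q_n)^2$.

### 6.1 Analysis

**THEOREM 5.** *There is a constant $C$, depending only on $\alpha$, with the following properties.*

*(a) A bank of filtered Ada-sketches, with at most $8\Gamma_\beta/\epsilon^2$ counters at any time, is $(C(\beta+\epsilon),C\epsilon)$-accurate at every time.*

*(b) For $N$ and then $M$ large enough, every algorithm that is weakly $(\beta,\epsilon)$-accurate at every time uses at least $\Gamma_{C\beta}/(C\epsilon^2)$ words.*

PROOF. (a) At scale $n$, cut time into aligned blocks of length $\ell$. Keep independent sketches for $Q_n$ on the current block and the three before it. Send each update to every live sketch whose block contains its time.

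If $\gamma_\beta(Q_n)\le\epsilon$, keep no counters at that scale and answer zero, with bias parameter $\beta+\epsilon$. Otherwise each sketch has at most $2\gamma_\beta(Q_n)^2/\epsilon^2$ counters.

Let $P_n$ be the part of the past in the current and previous blocks of scale $n$. Then $P_0$ consists of the last two times. The set $P_{n+1}\setminus P_n$ consists of at most two blocks of scale $n$, each two or three blocks before the current one.

These pieces partition the past. On each piece, the query is $\ell^{-\alpha}$ times a member of $Q_n$, or zero if $\ell>T$. We return the sum of the corresponding estimates.

Ages in a piece $D$ of length $\ell_D$ are below $4\ell_D$, so

$$\sum_D\ell_D^{-\alpha}\|c_j|_D\|_1\le4^\alpha\|c_j\|_\tau.$$

By the proof of Theorem 1, the total bias is at most $4^\alpha(\beta+\epsilon)\|c_i\|_\tau$. The total variance is at most $16^\alpha\epsilon^2\big(2\|c_i\|_\tau^2+\sum_{j\ne i}\|c_j\|_\tau^2\big)$.

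(b) Perform all updates at clock $\tau_0=2T$, and ask queries at that time or later. This is a static problem with query-dependent norms, so Lemma 2 applies with $d_t=e_t$.

Let $D_n$ be the $\ell$ consecutive times whose ages at $\tau_0$ start from $\lfloor\ell/2\rfloor$. The member of $Q_n$ with parameter $r$ is realized on $D_n$ by a query asked $r-\ell-\lfloor\ell/2\rfloor\ge0$ steps after $\tau_0$.

When such a query $q$ is asked, every $t\in D_{n'}$ has $1+\text{age}\ge\frac12\max(2^n,2^{n'})$. Therefore

$$\|e_t\|_q\le2^\alpha\,2^{-\alpha\max(n,n')}.\tag{9}$$

Put $\beta'=4\cdot2^\alpha\beta$. Let $\mu_n$ be the distribution from Lemma 1(b) for $Q_n$ and $\beta'$, placed on $D_n$. Take

$$\mu=\sum_n\lambda_n\mu_n,\qquad\lambda_n\propto2^{\alpha n},\qquad\sum_n\lambda_n=1.$$

For a query of scale $n$, (9) gives

$$\nu_q^2\le4^\alpha\sum_{n'}\lambda_{n'}2^{-2\alpha\max(n,n')}\le C_1\lambda_n\ell^{-2\alpha},$$

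where $C_1$ depends only on $\alpha$. The sum decays geometrically on both sides of $n$, so each scale mainly sees its own noise.

Let $J$ be the matrix from Lemma 2. Restrict its inequality to vectors supported on $D_n$, and multiply by $\ell^\alpha$. This shows that $144C_1\epsilon^2\lambda_nJ|_{D_n}$ belongs to $\mathcal J_{\beta'}$ for the workload $Q_n$. By Lemma 1(b),

$$\gamma_{\beta'}(Q_n)^2\le144C_1\epsilon^2\lambda_n\,\mathbb E_{\mu_n}u^\top Ju.$$

The same $J$ serves every scale. Summing over $n$ gives $\Gamma_{\beta'}\le144C_1\epsilon^2(66m+\eta)$, and we take $\eta$ small. □

### 6.2 Comparison with Forward Decay

Backward point queries are the kernels $(1+a)^{-\alpha}\mathbf 1_{\{a\}}$. Backward range queries are the kernels $(1+b)^{-\alpha}\mathbf 1_{[a,b]}$, with $b<T$.

In these two cases, $Q_n$ consists of coordinate vectors or interval indicators, respectively, multiplied by factors at most 1. When $4\ell\le T$, every such vector appears with a factor at least $4^{-\alpha}$. For small $\beta$, it follows that $\gamma_\beta(Q_n)=\Theta(1)$ for points. For ranges, Theorem 4 gives $\gamma_\beta(Q_n)=\Theta(n+1)$.

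Theorems 1 and 3–5 now give the optimal number of words for $(\epsilon,\epsilon)$-accuracy, or weak accuracy. Here $\alpha>0$ is fixed, $\epsilon$ is below a constant depending on $\alpha$, and $N$ and then $M$ are large.

| Weights | Point queries | Range queries |
|---|---|---|
| Forward, $t^\alpha$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2}\log^2T)$ |
| Backward, $(1+\tau-t)^{-\alpha}$ | $\Theta(\epsilon^{-2}\log T)$ | $\Theta(\epsilon^{-2}\log^3T)$ |

For these queries, attaching polynomial weights to ages costs a factor $\Theta(\log T)$ over attaching them to timestamps.

## 7. CONCLUSIONS

Under deletions and second-moment error, with many items and large counts, designing a time adaptive sketch does reduce to choosing a pre-emphasis. Every accurate algorithm determines a filter through its Fisher information, and a Count-Sketch behind that filter is essentially as small. Polynomial backward decay requires, in addition, one such filter for each dyadic age.

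Our lower bounds do not cover the Count-Min ($\ell_1$) guarantee, or nonlinear algorithms restricted to insertions in time order. For non-negative counts and for backward decay, we have not found the leading constants. Optimal filters may also be dense, so an update can touch $T$ counters. Whether the optimal space is compatible with fast updates remains open.
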